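# The Fréchet distance between Gaussian white noises is bounded in probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent standard Gaussian white noises of length $n$ lie at supremum distance about $2\sqrt{\log n}$. We prove that, in any fixed dimension, their Fréchet distance has sub-Gaussian tails uniformly in $n$. For lengths $n\ge n'$, its mean has exact order $\sqrt{\log(2n/n')}$. For Laplace noise the distance diverges. The main tool is a matching theorem for i.i.d. sequences under a smallness condition slightly stronger than a first moment bound. As an application, we consider two Hölder curves sampled on a common uniform grid, with independent Gaussian errors of common standard deviation $\sigma\le 1/2$. As the grid is refined, the Fréchet distance and its integrated ball versions of finite order, computed without smoothing, have asymptotic mean error $O(\sigma\sqrt{\log(1/\sigma)})$.

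**Keywords:** Dependent percolation, Fréchet distance, Functional data analysis, Hausdorff distance, Measurement error.

## 1. Introduction

Functional observations often differ in the timing of their features, and distances that tolerate such differences are widely used. The Fréchet distance is the standard example. See Alt and Godau (1995) and Eiter and Mannila (1994) for its continuous and discrete forms, and Driemel et al. (2016) for its use with time series. Helander et al. (2022) turned the Fréchet and Hausdorff distances into integrated ball metrics by averaging them over sliding windows, and proved that suitable discretizations converge.

Recorded curves also carry measurement errors. Helander et al. note that their convergence theorem extends to this case, provided that the local distances between the contaminated curves converge uniformly to the true ones. Errors of fixed variance seem to rule out anything of this kind. On a grid of $n$ points, Gaussian errors create spikes of height of order $\sqrt{\log n}$, and the Fréchet distance is a supremum over a matching that must account for every spike, in order. Buchin et al. (2020) studied the complexity of computing Fréchet distances between uncertain curves. To our knowledge, however, the size of the distance was unknown even for pure noise.

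The question is one of dependent percolation. A pair of times $(i,j)$ is usable if the $i$th value of one noise is close to the $j$th value of the other, and we seek a monotone path of usable pairs. Gács (2004) solved Winkler's compatible sequences problem, which has this form. Basu and Sly (2014) proved a general theorem that also covers Lipschitz embeddings and rough isometries.

Both arguments need the partners of a rare feature to be far more frequent than the feature itself. Let $S$ be the conditional probability that a random letter fits an independent one. Basu and Sly require in particular that $\mathbb P(S\le s)\le s^{60001}$ for small $s$. Gaussian letters with a fixed tolerance only give $\mathbb P(S\le s)=s^{1+o(1)}$, however large the tolerance is.

In this paper we prove a matching theorem that works at this borderline. For independent standard Gaussian white noises of lengths $n\ge n'$ in a fixed dimension, it yields
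$$
\mathbb E\,[\text{Fréchet distance}]\asymp\sqrt{\log (2n/n')}.
$$
Thus two long white noises of equal length are time changes of one another, up to an error that is bounded in probability. For Laplace noise this is false.

We then return to curves observed on a common grid with independent Gaussian errors of common variance. The errors of the Fréchet distance and of its integrated ball versions of order $p<\infty$ stay bounded in probability as the grid is refined. The local version of order $p=\infty$ diverges, so integration over the windows is essential. For real-valued curves, the integrated ball Hausdorff distances are even consistent without smoothing.

The architecture of our proof, with clean points, compound obstacles and obstacles caused by missing holes, is due to Gács (2004). Measuring a configuration by the probability of finding a partner follows Basu and Sly (2014). A moment condition of the same form as ours was used by Guedes et al. (2025), refining Hilário et al. (2023), for Bernoulli percolation on a stretched lattice. In that model, independent edge variables decide the crossings. Here each sequence must supply the crossings for the other. Two estimates make this possible: a bound on partner probabilities that loses only a constant factor per scale, and a coding bound on the number of partner sets needed.

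Section 2 contains the matching theorem. Section 3 treats Gaussian and Laplace noise, and Section 4 treats noisy curves. Section 5 lists the remaining questions.

## 2. Matching random words

Let $\mathcal A$ be a countable alphabet with a probability measure $\mu$ and a symmetric relation $\sim$. A *word* is a finite nonempty sequence $x=x_1\cdots x_n$ of letters, and $|x|=n$ is its length. If $T$ is a set of words of equal length, $\mu(T)$ is its product measure. We write $TT'$ for the set of concatenations of a word in $T$ with a word in $T'$.

### 2.1. Definition

**Definition 2.1 (Matching).** A *coupling* of words $x,y$ is a lattice path from $(1,1)$ to $(|x|,|y|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. The words *match*, written $x\sim y$, if $x_i\sim y_j$ at every point $(i,j)$ of some coupling.

Clearly, $x\sim y$ and $x'\sim y'$ imply $xx'\sim yy'$.

### 2.2. General properties

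The assumptions involve a set $G\subset\mathcal A$ and an integer $\ell_0$.

**Assumptions**

- **(A1)** Any two letters of $G$, equal or not, are related by $\sim$.
- **(A2)** Each $a\notin G$ has a partner $a^*\sim a$ with $\mu(a^*)>0$, and
$$
\sum_{a\notin G}\frac{\mu(a)}{\mu(a^*)}\exp\Big\{400\sqrt{\log (1/\mu(a^*))}\Big\}\le \ell_0^{-9}.
$$

The mean waiting time for the partner of $a$ is $1/\mu(a^*)$. Hence (A2) controls slightly more than the first moment of this quantity. It also implies $\mu(G)\ge1-\ell_0^{-9}$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $R\ge2$, and let (A1) and (A2) hold with $\ell_0\ge C_0R^8$. Then there is a class of words, called regular, such that:*

1. *Any two regular words $x,y$ with $1/R\le |y|/|x|\le R$ match.*
2. *There is a measurable shift-equivariant map $X\mapsto\mathcal C(X)\subset\mathbb Z$ on $\mathcal A^{\mathbb Z}$ such that $X_{z+1}\cdots X_{z'}$ is regular for all $z<z'$ in $\mathcal C(X)$. If $X$ is i.i.d. with law $\mu$, then $\mathbb P(0\notin\mathcal C(X))\le2\ell_0^{-7}$.*

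**Remark 2.1.** Regularity is a property of a single word. No independence between the two words to be matched is needed.

### 2.3. Construction

Set
$$
\ell_k=2^{40k}\ell_0,\qquad L_0=1,\qquad L_{k+1}=\ell_kL_k,\qquad V_k=\lceil \ell_k^{3/4}\rceil L_k,
$$
$$
Q=2^{21},\qquad K=2^{135},\qquad \lambda=2^{477},\qquad \kappa_k=2^{-155}\ell_k .
$$
Note that $K\ge400Q^6$ and $\ell_k^{1/8}=32^k\ell_0^{1/8}$. We freely use inequalities that hold for all $k$ once $C_0$ is large.

The letter $x_i$ occupies the interval $[i-1,i]$. A *factor* is a block of consecutive letters, identified with the closed interval that it occupies. Two factors *overlap* if they share a letter.

We define weights $w_k(u)\in\{0\}\cup[1,\infty)$ for all words $u$, by recursion on $k$. Put $w_0(a)=\sqrt{\ell_0}/\mu(a^*)$ for single letters $a\notin G$, and $w_0=0$ on all other words. Suppose that $w_0,\dots,w_k$ have been defined.

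**Definition 2.2 (Obstacles and clean points).** A word or factor $u$ is a *$k$-obstacle* if $w_k(u)>0$. The *cost* of a word $u$ is
$$
c_k(u)=\max\{1,\,w_k(u)/\sqrt{\ell_k}\}.
$$
Let $\Phi_k(x)\ge1$ be the largest product of costs over families of non-overlapping $k$-obstacles in $x$.

An integer $z$ is *$k$-clean* in a word or sequence if, for each $j<k$, all its $j$-obstacles are at distance at least $L_{j+1}/5$ from $z$. A word is *$k$-clean* if both its endpoints are $k$-clean in it. It is *$k$-regular* if, in addition, it contains no $k$-obstacle.

**Definition 2.3 (Holes and voids).** A word $d$ is *$k$-light* if it is $k$-clean, $L_k\le|d|\le6L_k$ and $\Phi_k(d)\le\sqrt{\ell_k}$. A *hole* for $d$ is a word $uhu'$, where $h\sim d$, $|h|=|d|$, and $u,u'$ are $k$-clean words of length $2L_k$. A word of length $V_k$ is a *void* if there is a $k$-light word for which it contains no hole.

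Let $w_{k+1}(u)$ be the largest of the following numbers, and zero if none applies:

- **(a)** $w_k(u)/\kappa_k$, if $w_k(u)\ge\kappa_k$;
- **(b)** $\ell_k^5\,w_k(u')w_k(u'')$, if $|u|\le L_{k+1}$ and $u=u'vu''$, where $u',u''$ are $k$-obstacles and $v$ may be empty;
- **(c)** $1$, if $u$ is a void of length $V_k$.

Every $k$-obstacle has length at most $L_k$. Weights do not depend on the surrounding letters, so the factor between two $k$-clean points is a $k$-clean word. Moreover,
$$
c_{k+1}(u)\ge\max\{1,\,Kc_k(u)/\ell_k\}. \tag{2.1}
$$
This follows from (a) if $w_k(u)\ge\kappa_k$. Otherwise $c_k(u)\le\sqrt{\ell_k}$, and the right side equals one.

A word is *regular* if it is $k$-clean for every $k$. We let $\mathcal C(X)$ be the set of integers that are $k$-clean in $X$ for every $k$.

*Proof of Theorem 1.* There are six steps, the first three of which are deterministic. When passing from level $k$ to level $k+1$, we write $\ell=\ell_k$ and $L=L_{k+1}$.

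**Step 1: Existence of clean points.**

We claim that a closed interval $J\subset[0,|x|]$ of length $L_k$ which meets no $k$-obstacle of $x$ contains a $k$-clean integer. For $k=0$ this is clear.

Let $J$ have length $L$ and meet no $(k+1)$-obstacle. Let $J'$ be the concentric interval of length $L-2L_k$. The $k$-obstacles meeting $J'$ lie in $J$, so by (b) they overlap pairwise. They are therefore contained in an interval of length $2L_k$.

Hence $J'$ contains an open interval of length $(L-4L_k)/2$ that meets no $k$-obstacle. Its central closed subinterval of length $L_k$ is at distance at least $(L-6L_k)/4\ge L/5$ from all $k$-obstacles. By induction it contains a $k$-clean integer, and this integer is $(k+1)$-clean.

**Step 2: Enclosing the obstacles.**

Let $x$ be $(k+1)$-clean. Consider the union of the closed $\frac32L_k$-neighborhoods of its $k$-obstacles, which lies inside $(0,|x|)$. In each connected component, the first and last subintervals of length $L_k$ meet no $k$-obstacle. Choose a $k$-clean point in each of them, and call the factor between these points a *defect*. The defects are disjoint, and every $k$-obstacle lies in one of them.

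For each defect $d$, choose a family $\mathcal I(d)$ attaining $\Phi_k(d)$. Since costs are at least one, we may take it maximal under inclusion. Every $k$-obstacle in $d$ then overlaps a member of $\mathcal I(d)$, so every point of $d$ is within $\frac52L_k$ of a member. It follows that consecutive members are at distance at most $5L_k$, and
$$
\Phi_k(d)=\prod_{I\in\mathcal I(d)}c_k(I),\qquad L_k\le|d|\le6L_k\,\#\mathcal I(d). \tag{2.2}
$$

**Step 3: Proof of statement 1.**

Put $R_k=(1+2^{-k})R$. We show by induction that
$$
x,y\text{ are $k$-regular and }\ 1/R_k\le|y|/|x|\le R_k\quad\Longrightarrow\quad x\sim y. \tag{2.3}
$$
This suffices, since a regular word $x$ is $k$-regular as soon as $L_{k+1}>5|x|$. For $k=0$, (2.3) follows from (A1).

Let $x,y$ satisfy the hypothesis at level $k+1$, and put $\gamma=|y|/|x|$. If neither word has a $k$-obstacle, the induction hypothesis applies directly. Assume therefore that there is at least one defect.

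By (a) and (b), all $k$-obstacles have weight below $\kappa_k$, and non-overlapping ones in the same word are more than $L-2L_k$ apart. Each family $\mathcal I(d)$ thus has one member, and each defect is $k$-light. Let $s_i$ and $t_j$ be the centers of the defects of $x$ and $y$, respectively. Within each word, the centers are at least $L/6$ from one another and from the endpoints.

Put $H=\ell^{-1/8}L$. Since $L/6\ge4H$, we can choose
$$
\psi(s_i)\in\{\gamma s_i,\ \gamma s_i+2H\}
$$
at distance at least $H$ from all $t_j$. Set $\psi(0)=0$ and $\psi(|x|)=|y|$, and interpolate linearly. The slopes of $\psi$ differ from $\gamma$ by at most $12\ell^{-1/8}$. They therefore equal $\gamma(1+O(R\ell^{-1/8}))$ and lie in $[1/(3R),3R]$.

On the graph of $\psi$, mark the two endpoints and all points $(s_i,\psi(s_i))$ and $(\psi^{-1}(t_j),t_j)$. Since $L/(18R)\ge H$, any two marked points differ by at least $H$ in the second coordinate. They consequently differ by at least $H/(3R)\ge10V_k$ in both coordinates.

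Neither word contains a void. So within distance $V_k$ of $\psi(s_i)$, the word $y$ contains a hole $uhu'$ for the defect centered at $s_i$. Pair that defect with $h$. In the same way, pair each defect of $y$ with the middle part of a hole in $x$ within $V_k$ of $\psi^{-1}(t_j)$. The pairs occur in the order of their marked points in both words. Hence
$$
x=g_0p_1g_1\cdots p_rg_r,\qquad y=g'_0p'_1g'_1\cdots p'_rg'_r,\qquad p_i\sim p_i'.
$$

The words $g_i$ and $g_i'$ avoid the defects, so they contain no $k$-obstacle. They are also $k$-clean. Indeed, an endpoint of $g_i$ is either $k$-clean in $x$ or adjacent to the middle part of a hole. In the second case, $g_i$ begins or ends there with a $k$-clean word of length $2L_k$. That word would contain any $j$-obstacle of $g_i$, $j<k$, lying closer than $L_{j+1}/5$ to the endpoint, so there is no such obstacle. The same argument applies to $g_i'$.

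Finally, $|g_i|$ and $|g'_i|$ differ by at most $2V_k\le4\ell^{-1/8}H$ from the increments between consecutive marked points. Therefore
$$
|g_i'|/|g_i|=\gamma\big(1+O(R\,32^{-k}\ell_0^{-1/8})\big),
$$
with an absolute implied constant. Since $R_k/R_{k+1}\ge1+2^{-k-2}$, this ratio lies in $[1/R_k,R_k]$. Induction gives $g_i\sim g_i'$, and so $x\sim y$.

**Step 4: The probability of finding a partner.**

For $w\ge1$, let $\rho_k(w)$ be the largest $r\ge0$ such that $w\ge\kappa_k\kappa_{k+1}\cdots\kappa_{k+r-1}$. Put $F_k(w)=w\lambda^{\rho_k(w)}$ and $F_k(0)=0$. For i.i.d. letters $X_i$, consider the statement
$$
\Sigma_k:=L_k\sum_{n\ge1}\mathbb E\,F_k\big(w_k(X_1\cdots X_n)\big)\le\ell_k^{-8}. \tag{$P_k$}
$$
Under $(P_k)$, a $k$-obstacle starts at a given integer with probability at most $\ell_k^{-8}/L_k$. Consequently,
$$
\mathbb P(\text{some $k$-obstacle is closer than $L_{k+1}/5$ to }0)\le\ell_k^{-7}. \tag{2.4}
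$$
Write $\mathcal R_k(n)$ for the set of $k$-regular words of length $n$. If $(P_0),\dots,(P_k)$ hold, then
$$
\mu(\mathcal R_k(n))\ge1-4\ell_0^{-7}-\ell_k^{-7}\ge\tfrac12\qquad\text{for }1\le n\le L_{k+1}. \tag{2.5}
$$

Assuming $(P_j)$ for all $j<k$, we now assign a set $T_k(x)$ to every $k$-clean word $x$ with $|x|\ge L_k$. Its elements have length $|x|$ and match $x$, and
$$
\mu(T_k(x))\ge\Phi_k(x)^{-1}Q^{-|x|/L_k}. \tag{2.6}
$$
For $k=0$, concatenate the sets $G$, where $x_i\in G$, and $\{x_i^*\}$, where $x_i\notin G$.

For the induction step, let $x$ be $(k+1)$-clean with $\nu:=|x|/L\ge1$. Order the members of all the families $\mathcal I(d)$ from left to right. Split them into *chains* wherever two consecutive members are more than $L/2$ apart. A member forming a chain by itself is *isolated*. Let $N_0$ members be isolated and $N_1$ be non-isolated. Then $N_0\le2\nu+1\le3\nu$.

In a chain of $r\ge2$ members, pair consecutive members, leaving at most one over. By (b), the factor spanned by a pair $I,I'$ is a $(k+1)$-obstacle of cost at least $\ell^4c_k(I)c_k(I')$. Apply (2.1) to the leftover and isolated members, recalling that a word which is not a $(k+1)$-obstacle has $c_{k+1}=1$. Since $4\lfloor r/2\rfloor-1\ge r$, we obtain
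$$
\Phi_{k+1}(x)\ge\ell^{N_1}\prod_{I\text{ non-isolated}}c_k(I)\prod_{I\text{ isolated}}\max\{1,Kc_k(I)/\ell\}. \tag{2.7}
$$
We cut $x$ into pieces of three kinds and give each piece a set of partners.

*Defects with non-isolated members.* For such a defect $d$, use $T_k(d)$. By (2.2) and (2.6), its measure is at least $\prod_{I\in\mathcal I(d)}(Q^6c_k(I))^{-1}$.

*Enlarged defects.* Let $I\in\mathcal I(d)$ be isolated. Then $\mathcal I(d)=\{I\}$ and $|d|\le6L_k$. The defect $d$ is at least $L/2-5L_k$ from the other defects, and at least $L/5-\frac52L_k$ from the endpoints of $x$. By Step 1, we can enlarge it to a factor $gdg'$ whose endpoints are $k$-clean in $x$, with $|g|,|g'|\in[L/10,L/10+L_k]$. The words $g,g'$ are $k$-regular. The enlarged defects are disjoint from each other and from the remaining defects.

Put $N=\lceil\ell/400\rceil$ and
$$
A_i=\mathcal R_k(|g|+i|d|)\;T_k(d)\;\mathcal R_k(|g'|-i|d|),\qquad0\le i<N.
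$$
Since $i|d|\le L/20$ and $R_k\ge2$, (2.3) shows that every word in $A_i$ matches $gdg'$.

Let $\tau=\mu(T_k(d))\ge(Q^6c_k(I))^{-1}$. By (2.5), $\tau/4\le\mu(A_i)\le\tau$. For $i\ne j$ the middle factors do not overlap, so $\mu(A_i\cap A_j)\le\tau^2$. The second moment inequality gives
$$
\mu\Big(\bigcup_iA_i\Big)\ge\frac{(N\tau/4)^2}{N\tau+N^2\tau^2}\ge\frac{\min\{1,N\tau\}}{32}\ge\frac1{32\max\{1,Kc_k(I)/\ell\}}.
$$
We use this union for $gdg'$.

*Regular pieces.* The rest of $x$ consists of at most $N_0+N_1+1$ factors, all $k$-regular. As long as one of them is longer than $L$, use Step 1 to cut off a $k$-regular piece with length in $[L/2,L/2+L_k]$. This produces at most $N_0+N_1+1+2\nu\le N_1+6\nu$ pieces $g$, each of length at most $L$. For each of them use $\mathcal R_k(|g|)$, whose elements match $g$ by (2.3).

Let $T_{k+1}(x)$ be the concatenation of these sets, in order. Multiplying their measures and using (2.5) and (2.7), we get
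$$
\mu(T_{k+1}(x))\ge2^{-N_1-6\nu}\,32^{-N_0}\,Q^{-6N_1}\,\frac{\ell^{N_1}}{\Phi_{k+1}(x)}\ge\frac{2^{-21\nu}}{\Phi_{k+1}(x)}.
$$
This is (2.6) at level $k+1$.

**Step 5: Counting the partner sets.**

There are too many light words for a union bound, but they give rise to few sets $T_k(d)$. Put
$$
M_k(x)=\log\Phi_k(x)+(|x|/L_k)\log\ell_k .
$$
We claim that, for an absolute constant $B$, the set $T_k(x)$ has a description of at most $B\,32^kM_k(x)$ bits in a prefix-free code that does not depend on $x$.

For $k=0$, use two bits per letter to record whether it is in $G$, and two bits to mark the end. For $x_i\notin G$, append the Shannon codeword of $x_i^*$, which has length $\lceil\log_2(1/\mu(x_i^*))\rceil$. The total is at most $3|x|+2+\log_2\Phi_0(x)\le2M_0(x)$.

At level $k+1$, list the pieces from Step 4, followed by an end mark. For each piece record its kind, the lengths of its regular parts if any, and the description of $T_k(d)$ if it contains a defect $d$. These data determine $T_{k+1}(x)$.

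By (2.7), $N_1\log\ell\le\log\Phi_{k+1}(x)$. The number of pieces is therefore at most
$$
2N_1+9\nu\le9M_{k+1}(x)/\log\ell .
$$
Each recorded length is at most $L\le\ell^{k+1}$. So the kinds, lengths and end mark take at most $C(k+1)M_{k+1}(x)$ bits, with $C$ absolute. Also, (2.2) and (2.7) give
$$
\sum_dM_k(d)\le\sum_I\log c_k(I)+6(N_0+N_1)\log\ell\le\log\Phi_{k+1}(x)+(5N_1+7N_0)\log\ell\le21M_{k+1}(x).
$$
The whole description has at most $(21B\,32^k+C(k+1))M_{k+1}(x)$ bits. The claim follows with $B=\max\{2,C\}$.

A $k$-light word has $M_k(d)\le7\log\ell_k$, and $32^k\le\ell_k^{1/8}$. Hence
$$
\#\{T_k(d):d\text{ is $k$-light}\}\le\exp\big(7B\,\ell_k^{1/8}\log\ell_k\big). \tag{2.8}
$$

**Step 6: Proof of statement 2.**

We prove $(P_k)$ by induction. Since $\kappa_j\ge e^{2j+1}$, we have $\rho_0(w)\le\sqrt{\log w}$. As $\log\lambda<400$, assumption (A2) gives
$$
\Sigma_0\le\sqrt{\ell_0}\,e^{400\sqrt{\log\ell_0}}\,\ell_0^{-9}\le\ell_0^{-8}.
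$$
Assume $(P_0),\dots,(P_k)$. We bound $\Sigma_{k+1}$ by adding the contributions of rules (a), (b) and (c).

For $w\ge\kappa_k$, we have $F_{k+1}(w/\kappa_k)=F_k(w)/(\kappa_k\lambda)$. Rule (a) thus contributes at most $\ell\,\Sigma_k/(\kappa_k\lambda)=2^{-322}\Sigma_k$.

For rule (b), note that $\ell^5\le\kappa_k^{10}$ and $w<\kappa_k\cdots\kappa_{k+\rho_k(w)}$. Since the $\kappa_j$ increase,
$$
\rho_{k+1}(\ell^5ww')\le\rho_k(w)+\rho_k(w')+11.
$$
For fixed lengths, the factors $u'$ and $u''$ are independent, and $|v|$ has at most $L$ possible values. The contribution is at most
$$
L^2\ell^5\lambda^{11}(\Sigma_k/L_k)^2=\lambda^{11}\ell^7\Sigma_k^2 .
$$

For rule (c), fix one of the sets $T$ counted in (2.8). A word of length $V_k$ contains at least $\ell^{3/4}/20$ non-overlapping windows of length $10L_k$. By (2.5) and (2.6), each window independently begins with a word in $\mathcal R_k(2L_k)\,T\,\mathcal R_k(2L_k)$ with probability at least $1/(4Q^6\sqrt\ell)$. Such a word is a hole for every $k$-light $d$ with $T_k(d)=T$. The probability of a void is therefore at most
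$$
\exp\Big(7B\ell^{1/8}\log\ell-\frac{\ell^{1/4}}{80Q^6}\Big)\le e^{-\ell^{1/5}}.
$$
Since $F_{k+1}(1)=1$ and $L\le\ell^{k+1}\le e^{2(\log\ell)^2}$, rule (c) contributes at most $\ell^{-9}$.

Altogether,
$$
\Sigma_{k+1}\le2^{-322}\ell^{-8}+(\lambda^{11}+1)\ell^{-9}\le2^{-320}\ell^{-8}=\ell_{k+1}^{-8}.
$$
So $(P_k)$ holds for all $k$. Summing (2.4) gives $\mathbb P(0\notin\mathcal C(X))\le2\ell_0^{-7}$. The factor between two points of $\mathcal C(X)$ is regular by definition. $\square$

## 3. Examples

For words $x,y$ with letters in $\mathbb R^m$, the *discrete Fréchet distance* $D(x,y)$ is the minimum over couplings of $\max|x_i-y_j|$. Let $\bar D(x,y)$ be the usual Fréchet distance between the polygonal lines in $\mathbb R^m$ with these vertices. Interpolating a coupling linearly shows that $\bar D\le D$.

A *white noise* is an i.i.d. sequence $\xi=(\xi_i)_{i\in\mathbb Z}$ with law $N(0,I_m)$. We write $\xi_{(z,z']}=\xi_{z+1}\cdots\xi_{z'}$. From now on, $c$ and $C$ denote positive constants that depend only on $m$.

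**Theorem 2.** *Let $\xi,\xi'$ be independent white noises.*

1. *Let $R\ge2$ and $\delta\ge C\sqrt{\log R}$. There is a measurable shift-equivariant map $\xi\mapsto\mathcal C(\xi)\subset\mathbb Z$, with $\mathbb P(0\notin\mathcal C(\xi))\le e^{-c\delta^2}$, such that*
$$
D\big(\xi_{(z_1,z_2]},\,\xi'_{(z_1',z_2']}\big)\le\delta
$$
*whenever $z_1<z_2$ lie in $\mathcal C(\xi)$, $z_1'<z_2'$ lie in $\mathcal C(\xi')$, and the ratio of the two lengths lies in $[1/R,R]$.*

2. *Let $n\ge n'\ge1$, and let $Z$ be the distance $D$ or $\bar D$ between $\xi_{(0,n]}$ and $\xi'_{(0,n']}$. Then*
$$
\mathbb P(Z>\delta)\le4e^{-c\delta^2}\qquad\text{for }\delta\ge C\sqrt{\log(2n/n')},
$$
*and*
$$
c\sqrt{\log(2n/n')}\le\mathbb EZ\le C\sqrt{\log(2n/n')}.
$$

The tails of the noise matter, as the next result shows.

**Theorem 3.** *Let $\xi,\xi'$ be independent i.i.d. real sequences with density $e^{-|x|}/2$. Then $\bar D(\xi_{(0,n]},\xi'_{(0,n]})\to\infty$ almost surely.*

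*Proof of Theorems 2 and 3.*

**The Gaussian case: upper bounds.**

Round all coordinates to the nearest integer. The resulting law on $\mathcal A=\mathbb Z^m$ satisfies
$$
\log\mu(a)=-|a|^2/2+O(1+|a|).
$$
Put $r=\delta/3$, which we may assume large. Let $a\sim a'$ mean $|a-a'|\le2r$. Then (A1) holds with $G=\{a:|a|\le r\}$.

For $|a|>r$, let $a^*$ be a lattice point nearest to $a-ra/|a|$. Then $a^*\sim a$ and
$$
\log(1/\mu(a^*))\le(|a|-r)^2/2+C|a| .
$$
The corresponding term in (A2) is at most
$$
\exp\big(-r|a|+r^2/2+C|a|\big)\le e^{-r|a|/4}.
$$
For large $r$, the sum of these terms over $|a|>r$ is at most $e^{-r^2/8}$. Thus (A2) holds with $\ell_0=\lfloor e^{r^2/72}\rfloor$, and $\ell_0\ge C_0R^8$ when $\delta\ge C\sqrt{\log R}$.

If two rounded words match, the original words satisfy $D\le2r+\sqrt m\le\delta$. Theorem 1 now gives statement 1. For the tail bound in statement 2, take $R=2n/n'$ and apply a union bound to the four endpoints. Integrating the tail gives the upper bound on $\mathbb EZ$.

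**The Gaussian case: lower bound.**

It suffices to treat $\bar D$, and by projection we may assume $m=1$. Put $R=2n/n'$. The inequality $\bar D\ge|\xi_1-\xi_1'|$ settles the case of bounded $R$.

For large $R$, put $\delta=\frac12\sqrt{\log R}$. Let $N$ count the indices $i\le n/2$ with $\xi_{2i-1}>\delta$ and $\xi_{2i}<-\delta$. If $\bar D\le\delta$, the second polygonal line takes alternately positive and negative values at $2N$ successive times. Each edge changes sign at most once, so $2N\le n'$.

On the other hand, $N$ is binomial with mean at least $(n/3)R^{-1/2}=n'\sqrt R/6$. By Chebyshev's inequality, $\mathbb P(2N\le n')\le1/2$ for large $R$. Hence $\mathbb E\bar D\ge\delta/2$.

**The Laplace case.**

By lack of memory, the record values of $|\xi_1|,|\xi_2|,\dots$ form a unit Poisson process on $(0,\infty)$. The signs of the records are independent and symmetric. The same holds, independently, for $\xi'$.

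Fix $\delta>0$. For $u=0,2\delta,4\delta,\dots$, consider the following event. Neither sequence has a record value in $(u,u+\delta]$, each has exactly one in $(u+\delta,u+2\delta]$, and its sign is positive for $\xi$ and negative for $\xi'$. These events are independent and have the same positive probability, so almost surely one occurs.

Let $i$ and $j$ be the indices of the two records. All earlier values have modulus at most $u$. For $n\ge\max\{i,j\}$, stop any joint traversal when the first line reaches vertex $i$ or the second reaches vertex $j$, whichever happens first. In the former case, the first line is above $u+\delta$ and the second is at most $u$. In the latter, the second is below $-u-\delta$ and the first is at least $-u$. So $\bar D\ge\delta$ for all large $n$. Let $\delta$ run through the positive integers. $\square$

**Remark 3.1.** By Fubini's theorem, for each $n$ there is a deterministic word $y$ of length $n$ with $\mathbb E\,D(\xi_{(0,n]},y)\le C$. Thus $99\%$ of the law of $\xi_{(0,n]}$ lies in one Fréchet ball whose radius does not depend on $n$. A supremum ball of fixed radius has probability exponentially small in $n$.

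## 4. Curves with measurement errors

We recall the metrics of Helander et al. (2022). Fix $q\in[1,\infty]$ and $\epsilon>0$, and let $f,g:[0,1]\to\mathbb R^m$ be continuous. For $t\in[0,1]$, let $[a,b]=[t-\epsilon,t+\epsilon]\cap[0,1]$. Define
$$
d_{F,t}(f,g)=\inf_\Gamma\ \max_{(u,v)\in\Gamma}\Big\|\Big(\frac{u-v}{b-a},\,|f(u)-g(v)|\Big)\Big\|_q ,
$$
where $\Gamma$ ranges over the continuous paths from $(a,a)$ to $(b,b)$ that are nondecreasing in both coordinates. Restricting to graphs of increasing homeomorphisms gives the same infimum. We call the maximum the *width* of $\Gamma$.

Let $d_{H,t}(f,g)$ be the Hausdorff distance between the graphs over $[a,b]$, where $(u,y)$ and $(v,y')$ are at distance $\|(u-v,|y-y'|)\|_q$.

**Definition 4.1 (Integrated ball distances).** For $1\le p\le\infty$, the distances $d_F^{\epsilon,p}(f,g)$ and $d_H^{\epsilon,p}(f,g)$ are the $L_p[0,1]$ norms of $t\mapsto d_{F,t}(f,g)$ and $t\mapsto d_{H,t}(f,g)$.

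For $\epsilon\ge1$, these are the ordinary Fréchet and Hausdorff distances between the graphs.

Fix $\sigma>0$ and independent white noises $\xi,\xi'$. Let $f_n$ and $g_n$ interpolate linearly the observations
$$
f(i/n)+\sigma\xi_i\qquad\text{and}\qquad g(i/n)+\sigma\xi_i',\qquad 0\le i\le n .
$$
Write $\omega$ for the sum of the moduli of continuity of $f$ and $g$.

**Theorem 4.** *In this model, the following hold as $n\to\infty$.*

1. *For $p<\infty$ and every $\eta\in(0,1/2]$,*
$$
\limsup_n\Big(\mathbb E\,\big|d_F^{\epsilon,p}(f_n,g_n)-d_F^{\epsilon,p}(f,g)\big|^p\Big)^{1/p}\le\omega(\eta)+C\sigma\sqrt{p+\log(1/\eta)} .
$$
2. *For $p<\infty$, the negative part of $d_F^{\epsilon,p}(f_n,g_n)-d_F^{\epsilon,p}(f,g)$ tends to zero in probability.*
3. *For $\epsilon<1$, we have $d_F^{\epsilon,\infty}(f_n,g_n)/\sqrt{\log n}\to2\sigma$ in probability.*
4. *For $m=1$ and $1\le p\le\infty$, we have $d_H^{\epsilon,p}(f_n,g_n)\to d_H^{\epsilon,p}(f,g)$ in probability.*

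**Remark 4.1.** If $f,g$ are Hölder with exponent $\beta\in(0,1]$ and $\sigma\le1/2$, the choice $\eta=\sigma^{1/\beta}$ makes the bound in statement 1 of order $\sigma\sqrt{\log(1/\sigma)}$. This is sharp up to the logarithm. Indeed, for $f=g$, the noise at the left endpoint of each window already gives $\mathbb E\,d_F^{\epsilon,p}(f_n,g_n)\ge\sigma\sqrt{2/\pi}$.

*Proof of Theorem 4.* Let $W_n,W_n'$ be the interpolants of the two noises. Then $f_n=f+\sigma W_n+o(1)$ and $g_n=g+\sigma W_n'+o(1)$, with deterministic uniform errors. In Steps 2 and 3 we fix $t$ and study
$$
\Delta_n(t)=d_{F,t}(f_n,g_n)-d_{F,t}(f,g).
$$

**Step 1: Extremes of the noise.**

The maximum of $N$ independent standard normal variables is $\sqrt{2\log N}+o_{\mathbb P}(1)$; see Leadbetter et al. (1983). Fix $\zeta>0$, a finite set $\mathcal E$ of unit vectors, and a partition of $[0,1]$ into $J$ equal cells. With probability tending to one, every cell $I$ and every $e\in\mathcal E$ satisfy
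$$
\max_I\,\langle e,W_n\rangle\ge\max_{[0,1]}\,\langle e,W_n'\rangle-\zeta, \tag{4.1}
$$
and the same holds with $W_n$ and $W_n'$ exchanged.

**Step 2: The lower bound.**

Choose $\mathcal E$ such that $\max_{e\in\mathcal E}\langle e,y\rangle\ge|y|-\zeta$ whenever $|y|\le\|f\|_\infty+\|g\|_\infty$. Take $J\ge2/(b-a)$, and work on the event of Step 1.

Let $(u,v)$ lie on an admissible path $\Gamma$. Take a subarc through $(u,v)$ along which the sum of the coordinates increases by $4/J$. It covers a whole cell in one coordinate, and by symmetry we may assume it is the first.

Choose $e\in\mathcal E$ for the vector $f(u)-g(v)$. Let $(u',v')$ be a point of the subarc such that $u'$ maximizes $\langle e,W_n\rangle$ over that cell. By (4.1),
$$
|f_n(u')-g_n(v')|\ge|f(u)-g(v)|-(1+\sigma)\zeta-\omega(4/J)-o(1).
$$
Also $|u'-v'|\ge|u-v|-4/J$. These bounds are uniform in $\Gamma$ and $(u,v)$. Since $\zeta$ and $1/J$ are arbitrarily small, the negative part of $\Delta_n(t)$ tends to zero in probability.

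**Step 3: The upper bound.**

Take a path of width at most $d_{F,t}(f,g)+\zeta$ for $f,g$. Parametrize it as $(u(s),v(s))$, $s\in[a,b]$, with $u(s)+v(s)=2s$. Put
$$
\tilde u(s)=(1-\eta)u(s)+\eta s,\qquad\tilde v(s)=(1-\eta)v(s)+\eta s .
$$
Each coordinate moves by at most $\eta$, and their difference does not increase. So the width increases by at most $\omega(\eta)$. All difference quotients of $\tilde u$ and $\tilde v$ lie in $[\eta,2]$.

Apply statement 1 of Theorem 2 with $R=4/\eta$ and $\delta\ge C\sqrt{\log R}$. Divide $[a,b]$ into equal parts by points $s_0<\dots<s_J$. Set $z_0=z_0'=\lceil na\rceil-1$ and $z_J=z_J'=\lfloor nb\rfloor$. Let $A_n$ be the event that $z_0$ and $z_J$ belong to $\mathcal C(\xi)\cap\mathcal C(\xi')$, and that $|\xi_i-\xi_i'|\le\delta$ for $i=z_0$ and $i=z_J+1$. Then $\mathbb P(A_n^c)\le Ce^{-c\delta^2}$.

By the ergodic theorem, $\mathcal C(\xi)$ and $\mathcal C(\xi')$ almost surely have a positive asymptotic density. For $0<j<J$, we can thus choose $z_j\in\mathcal C(\xi)$ and $z_j'\in\mathcal C(\xi')$ with
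$$
z_j/n\to\tilde u(s_j),\qquad z_j'/n\to\tilde v(s_j).
$$
For large $n$, corresponding segments have length ratio in $[1/R,R]$. On $A_n$, Theorem 2 couples each pair of segments within $\delta$.

Concatenate these couplings, interpolate linearly, divide by $n$, and extend along the diagonal to $(a,a)$ and $(b,b)$. By convexity, $|W_n(u)-W_n'(v)|\le\delta$ along the resulting path. Each of its points is within $2/J+o(1)$, in both coordinates, of a point of $(\tilde u,\tilde v)$. Taking $J$ large, we conclude that
$$
\limsup_n\mathbb P\big(\Delta_n(t)>\omega(\eta)+\sigma\delta+2\zeta\big)\le Ce^{-c\delta^2}. \tag{4.2}
$$

With $J=1$ no interior points are needed. The same construction then gives, for all $t$, all $n\ge2/\min\{\epsilon,1\}$ and all $\delta\ge C$,
$$
\mathbb P\big(\Delta_n(t)>1+\|f\|_\infty+\|g\|_\infty+\sigma\delta\big)\le Ce^{-c\delta^2}. \tag{4.3}
$$

**Step 4: Proof of statements 1 and 2.**

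The negative part of $\Delta_n(t)$ is bounded by $\|f-g\|_\infty$, so by Step 2 its $p$th moment tends to zero. The bound (4.3) allows us to integrate the tails in (4.2). Letting $\zeta\to0$ gives
$$
\limsup_n\big(\mathbb E|\Delta_n(t)|^p\big)^{1/p}\le\omega(\eta)+C\sigma\sqrt{p+\log(1/\eta)} .
$$
By (4.3), these moments are also bounded uniformly in $t$ and large $n$.

By Minkowski's inequality, the error of $d_F^{\epsilon,p}$ is at most $\|\Delta_n\|_{L_p[0,1]}$ in absolute value. Its negative part is at most the $L_p$ norm of the negative part of $\Delta_n$. Both statements follow from Fubini's theorem and the reverse Fatou lemma.

**Step 5: Proof of statements 3 and 4.**

The left endpoints of the windows cover $[0,1-\epsilon]$, and the diagonal is an admissible path. Hence
$$
\max_{[0,1-\epsilon]}|f_n-g_n|\le d_F^{\epsilon,\infty}(f_n,g_n)\le\max_{[0,1]}|f_n-g_n| .
$$
Since $\xi_i-\xi_i'$ has law $N(0,2I_m)$, both bounds equal $(2\sigma+o_{\mathbb P}(1))\sqrt{\log n}$. This proves statement 3.

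For $m=1$, put
$$
h_t(f,g)=\max_{u\in[a,b]}\min_{v\in[a,b]}\big\|\big(u-v,\,(f(u)-g(v))_+\big)\big\|_q .
$$
By the intermediate value theorem, a point above the graph of $g$ is as far from that graph as from the region below it. Therefore $d_{H,t}(f,g)$ is the largest of $h_t(f,g)$, $h_t(g,f)$, $h_t(-f,-g)$ and $h_t(-g,-f)$.

Work on the event of Step 1 with $\mathcal E=\{1,-1\}$ and $J$ large. For every point of a window, some cell of that window lies entirely within $2/J$ of the point. Replacing $v$ by a maximizer of $W_n'$ in such a cell bounds $h_t(f_n,g_n)$ from above. Replacing $u$ by a maximizer of $W_n$ bounds it from below. We obtain, uniformly in $t$,
$$
|h_t(f_n,g_n)-h_t(f,g)|\le2/J+\omega(2/J)+\sigma\zeta+o(1).
$$
The other three terms are treated in the same way, and statement 4 follows. $\square$

## 5. Discussion

Theorem 4 decides the convergence hypothesis of Helander et al. (2022) for the Gaussian model above. The proof of statement 4 shows that it holds, in probability, for the Hausdorff distance between real-valued curves. It fails for the Fréchet distance, by Remark 4.1. Even so, for $p<\infty$ the error stays bounded in probability and is asymptotically nonnegative.

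Our constants are very large, so the results determine orders of magnitude and give no useful numerical bounds at realistic grid sizes. We have not shown that the Fréchet distance between two white noises of equal length converges in law. Such a limit would provide a null distribution for comparing unsmoothed curves. We also do not know whether the logarithm in Remark 4.1 is necessary.

Finally, consider noise densities proportional to $e^{-|x|^\alpha}$. Theorems 2 and 3 give boundedness at $\alpha=2$ and divergence at $\alpha=1$. We expect boundedness for every $\alpha>1$. The range $1<\alpha<2$ lies outside (A2), whose extra factor pays for the constant loss at each scale, and remains open.

## References

Alt, H., Godau, M. (1995). Computing the Fréchet distance between two polygonal curves. *Internat. J. Comput. Geom. Appl.* 5, 75–91.

Basu, R., Sly, A. (2014). Lipschitz embeddings of random sequences. *Probab. Theory Related Fields* 159, 721–775. arXiv:1204.2931.

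Buchin, K., Fan, C., Löffler, M., Popov, A., Raichel, B., Roeloffzen, M. (2020). Fréchet distance for uncertain curves. arXiv:2004.11862.

Driemel, A., Krivošija, A., Sohler, C. (2016). Clustering time series under the Fréchet distance. *Proc. ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1512.04349.

Eiter, T., Mannila, H. (1994). Computing discrete Fréchet distance. Technical Report CD-TR 94/64, TU Vienna.

Gács, P. (2004). Compatible sequences and a slow Winkler percolation. *Combin. Probab. Comput.* 13, 815–856. arXiv:math/0011008.

Guedes, I., Lima, P. C., Sá, M., Sanchis, R. (2025). Phase transition on randomly horizontally stretched square lattice. arXiv:2508.11763.

Helander, S., Laketa, P., Ilmonen, P., Nagy, S., Van Bever, G., Viitasaari, L. (2022). Integrated shape-sensitive functional metrics. *J. Multivariate Anal.* 189. arXiv:2107.08917.

Hilário, M. R., Sá, M., Sanchis, R., Teixeira, A. (2023). Phase transition for percolation on a randomly stretched lattice. *Ann. Appl. Probab.* 33. arXiv:1912.03320.

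Leadbetter, M. R., Lindgren, G., Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer, New York.
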